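\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathpazo}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tmin}{t_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\operatorname{Ent}}
\newcommand{\vcdim}{\operatorname{VCDim}}
\newcommand{\uidim}{\operatorname{UIDim}}
\newcommand{\scdim}{\operatorname{ScDim}}

\title{Concentration of Random Sets after Screening:\\ A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subjects of a population are colored at random, and an adversary who sees the colors picks a set from a family $H$. Segal-Halevi and Hassidim bounded the imbalance of this set in terms of its size alone, provided that $H$ has finite UI dimension. No such bound holds for intervals, quarter-planes or disks. We show that the bound can be restored by excluding a few subjects before their colors are seen, and we determine exactly for which families this is possible. The answer is given by a parameter that we call the \emph{scatter dimension}. If it is finite, one can exclude each subject with probability at most $\eps$ so that, with certainty, every set of $t$ subjects has imbalance $O(\sqrt{t(\ln\ln t+\ln(1/\eps))})$, however large the population is. Neither term can be dropped. If it is infinite, no sublinear bound is possible, even for an experimenter who excludes almost everybody and chooses the colors. As an application, families of finite scatter dimension have weighted samples of size $O(1/(\gamma^2 q))$ that estimate every set of share at least $q$ within relative error $\gamma$.
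\end{abstract}

\section{Introduction}
Experiments are often analyzed on a sub-population that is chosen after the randomization. One would like a guarantee that this sub-population is nearly balanced, and the guarantee should not deteriorate when the surrounding population grows.

Segal-Halevi and Hassidim \cite{SH} model this as follows. Every subject of a population $O$ is independently red with probability $p\in(0,1)$. A set $T$ is then picked from a known family $H$, with full knowledge of the colors. Its \emph{imbalance} is the absolute difference between its number of red subjects and $p|T|$. They prove that if $H$ has finite \emph{UI dimension}, then with high probability every large $T$ has imbalance $O(\sqrt{|T|\ln|T|})$, regardless of $|O|$.

This leaves out the most common families. Among $n$ subjects on a line there is usually a red run of length about $\ln n$, so an interval can be arbitrarily long and entirely red. Quarter-planes fail in the same way \cite{SH}, and so do disks. In these examples, however, the trouble comes from a tiny part of the population. We therefore let the experimenter \emph{screen} the subjects. She visits them one at a time, and may exclude a subject before seeing its color. Every admitted subject is still red with probability $p$, and the imbalance of $T$ is computed on its admitted members.

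For which families does a little screening give a bound that depends only on $|T|$, and how good can this bound be? We prove that there are exactly two cases, separated by a combinatorial parameter $\scdim(H)$:
\begin{itemize}
\item If $\scdim(H)$ is finite, then in every finite sub-population one can exclude each subject with probability at most $\eps$ so that, for every outcome of the coloring, every set of $t$ subjects has imbalance at most
\[
C\sqrt{t\,\big(\ln\ln (et)+\ln(1/\eps)\big)}.
\]
The constant $C$ depends only on $\scdim(H)$ (Theorem \ref{thm:main}).
\item If $\scdim(H)$ is infinite, then arbitrarily large sets that are wholly admitted and of one color cannot be avoided. This is so even if each subject need only be admitted with a small constant probability, and the experimenter chooses the colors (Theorem \ref{thm:converse}).
\end{itemize}
Thus any non-trivial bound, however weak, implies the rate of the law of the iterated logarithm. The first case contains all families of finite UI dimension, as well as intervals, quarter-planes, disks, and unions of a bounded number of such sets. The second case contains the lines in the plane.

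The application that motivated \cite{SH} is market research, where the relevant segment of buyers is determined by the sample itself. For segments from a family of finite VC dimension, a uniform poll of size $O(\ln(2/q)/(\gamma^2q))$ estimates all segments of share at least $q$ within relative error $\gamma$ \cite{LLS}. For finite scatter dimension we obtain an unbiased weighted poll of size $O(1/(\gamma^2q))$ (Corollary \ref{cor:poll}). This is the size that a uniform poll needs for a single segment known in advance.

\section{Sampling Lemmas for deterministic families}
Throughout, $H$ is a family of subsets of $O$, and $V\subseteq O$ is finite. The members of $H\cap V:=\{h\cap V \mid h\in H\}$ are the \emph{traces} on $V$. We write ``w.p.\ $x$'' when the probability is at least $x$.

\begin{definition}
A \textbf{screening rule} on $V$ visits the subjects one at a time, and either \emph{admits} or \emph{excludes} each of them. A color is revealed only after its subject is admitted. Decisions may depend on the colors revealed so far. We put
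\[
z_u:=\begin{cases}1-p& u\text{ is admitted and red,}\\ -p& u\text{ is admitted and not red,}\\ 0& u\text{ is excluded,}\end{cases}
\qquad z(T):=\sum_{u\in T}z_u .
\]
The \textbf{imbalance} of $T$ is $|z(T)|$.
\end{definition}

We begin with two standard estimates. They hold for \emph{every} screening rule, so we will be able to apply them to a rule that is itself defined through them.

\begin{lemma}[Deterministic-set Lemma]\label{lem:azuma}
Fix coefficients $c_u\in\{-1,0,1\}$, and let $N$ be the number of admitted subjects with $c_u\neq0$. For all $s,x>0$:
\[
\Pr\Big[\,N\le s\ \text{ and }\ \Big|\sum_u c_uz_u\Big|\ge\sqrt{sx}\,\Big]\le 2e^{-x}.
\]
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp(\theta\sum c_uz_u-\theta^2N/8)$, computed over the subjects visited so far, is a supermartingale. Apply Markov's inequality with $\theta=\pm4\sqrt{x/s}$.
\end{proof}

\begin{definition}
A family $\mathcal P$ of subsets of $V$ is \textbf{$(t,D)$-coverable} if, for every real $\sigma\in(0,t]$, there are at most $(2t/\sigma)^D$ subsets of $V$ such that every $P\in\mathcal P$ differs from one of them in at most $\sigma$ subjects.
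\end{definition}

\begin{lemma}[Chaining Lemma]\label{lem:chaining}
Let $\mathcal P$ be a deterministic $(t,D)$-coverable family, let $1\le s\le t$, and let $D,x\ge1$. Then w.p.\ $1-e^{-x}$, every $P\in\mathcal P$ with at most $s$ admitted subjects satisfies
\[
|z(P)|\le 20\sqrt{s\,\big(D\ln(2t/s)+x\big)}.
\]
\end{lemma}
\begin{proof}
For $i\ge0$ put $\sigma_i=s2^{-i}$, $M_i=(2t/\sigma_i)^D$ and $x_i=2\ln M_i+x+i+2$. Fix a cover at each accuracy $\sigma_i$, and let $P_i$ approximate $P$ in that cover. Then $P_i=P$ once $\sigma_i<1$. The set $P_0$ has at most $2s$ admitted subjects, and $P_i$ differs from $P_{i-1}$ in at most $3\sigma_i$ subjects.

Apply Lemma \ref{lem:azuma} with parameters $(3\sigma_i,x_i)$: for $i=0$ to all sets of the first cover, and for $i\ge1$ to all differences of indicators of sets from covers $i$ and $i-1$. The total failure probability is at most $\sum_i 2M_i^2e^{-x_i}\le e^{-x}$. If nothing fails, then $|z(P)|\le\sum_i\sqrt{3\sigma_ix_i}$. Finally, $x_i\le3(i+1)(D\ln(2t/s)+x)$ and $3\sum_{i\ge 0}\sqrt{(i+1)2^{-i}}<20$.
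\end{proof}

Covers are supplied by the following known result.

\begin{lemma}[Dudley \cite{Dudley}, Haussler \cite{Haussler}]\label{lem:packing}
For every $d$ there is $D_0\geq 1$ with the following property. Let $F$ be a family of VC dimension at most $d$, let $J$ be a set with $|J|\le n$, and let $0<\sigma\le n$. Then some subfamily of at most $(2n/\sigma)^{D_0}$ members contains, for each $h\in F$, a set that differs from $h$ in at most $\sigma$ elements of $J$.
\end{lemma}

\section{The scatter dimension of a set-family}
Informally, a random trace is scattered if knowing one of its members does not help to guess another.

\begin{definition}
A random set $S$ is \textbf{$k$-scattered} in $H$ if, for some finite $Y\subseteq O$, all its values are $k$-element traces on $Y$, and for all distinct $u,v\in Y$:
\[
\Pr[u\in S\text{ and }v\in S]\le \frac1k\Pr[u\in S].
\]
The \textbf{scatter dimension} $\scdim(H)$ is the supremum of the integers $k\geq 1$ for which a $k$-scattered random set exists (and $0$ if there are none).
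\end{definition}

We write $d_u:=\Pr[u\in S]$. If $S$ is $k$-scattered then $\sum_ud_u=k$.

\begin{example}\label{exm:lines}
Project the grid $\{1,\dots,k\}^k$ generically to the plane, and let $S$ be the image of a uniformly random axis-parallel line of the grid. Each point lies on $k$ such lines, and two points lie on at most one. So $S$ is $k$-scattered, and the lines in the plane have infinite scatter dimension. \qed
\end{example}

\begin{example}\label{exm:vc}
If $H$ shatters a set of $k^2$ subjects, then a uniformly random $k$-subset of it is $k$-scattered. Hence $\scdim(H)<k$ implies $\vcdim(H)<k^2$. \qed
\end{example}

We use the definition through the next lemma.

\begin{lemma}[Weight Lemma]\label{lem:weight}
Let $\scdim(H)<k$ and let $Y$ be finite. Give weights $y_h\ge0$ to the $k$-element traces on $Y$, and weights $w_u\ge0$ to the subjects of $Y$. If $\sum_{h\ni u,v}y_h\le w_u$ for all distinct $u,v$, then $\sum_hy_h\le k\sum_{u}w_u$.
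\end{lemma}
\begin{proof}
As long as some $u$ has $0<\sum_{h\ni u}y_h<kw_u$, reset to zero the weights of all traces containing $u$. Each subject is used at most once, so the weight removed is at most $k\sum_uw_u$. If any weight remained, normalizing it would give a $k$-scattered random set.
\end{proof}

Here are three ways to verify that the scatter dimension is finite. For the first, recall from \cite{SH} that if $\uidim(H)=d$, then every sub-population has at most $(j+1)^{d-1}$ traces of size $j$.

\begin{lemma}[UI Rule]\label{lem:ui}
$\scdim(H)\le4^{\uidim(H)}$.
\end{lemma}
\begin{proof}
Let $d=\uidim(H)$ and suppose that $S$ is $k$-scattered with $k>4^d$. For every $v$ we have $(k-1)d_v=\sum_{u\ne v}\Pr[u,v\in S]\le1$. Take $\ell=2^{d-1}+1$ independent copies $S_i$ of $S$, and a uniformly random member $u_i$ of each. The probability that $u_i\in S_j$ for some $i\neq j$ is at most $\ell(\ell-1)/(k-1)<1$. When this does not happen, $\{u_1,\dots,u_\ell\}$ has $\ell>2^{d-1}$ traces of size 1, a contradiction.
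\end{proof}

\begin{lemma}[Pair Rule]
Let $c\geq 1$. If every finite $Y$ has at most $c|Y|$ traces of size 2, then $\scdim(H)\le12c$.
\end{lemma}
\begin{proof}
Let $S$ be $k$-scattered on $Y$, with $k\ge2$. Put each subject of $Y$ in $Y'$ independently with probability $1/k$. Then $|S\cap Y'|=2$ with probability $\frac12(1-1/k)^{k-1}\ge1/6$.

The traces of size 2 on $Y'$ form a graph in which every subgraph has a vertex of degree at most $2c$. So this graph has an orientation with out-degrees at most $2c$. An edge leaving $u$ is contained in $S$ with probability at most $d_u/k$. Hence $1/6\le\E\sum_{u\in Y'}2c\,d_u/k=2c/k$.
\end{proof}

\begin{example}
Intervals satisfy the Pair Rule with $c=1$. So do the quarter-planes $\{x>x_0,\ y>y_0\}$: if $u$ is a leftmost point of a trace $\{u,v\}$, then $v$ is the unique highest point other than $u$ that is not to the left of $u$. Disks satisfy the rule with $c=3$, since the Delaunay graph is planar. All three families have infinite UI dimension. \qed
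\end{example}

\begin{lemma}[Union Rule]
If $H_1$ and $H_2$ have finite scatter dimension, then so does $\{h_1\cup h_2\mid h_1\in H_1,\ h_2\in H_2\}$.
\end{lemma}
\begin{proof}
Let $j$ exceed both dimensions, and let $S=S_1\cup S_2$ be $k$-scattered, where $S_i$ is a trace of $H_i$ and $k\ge2j$. We may assume that $|S_1|\ge k/2$ w.p.\ $1/2$. With $Y'$ as in the previous proof, $|S_1\cap Y'|=j$ w.p.\ $\frac12(\frac{k}{2j})^j\cdot\frac{k^{-j}}3$. By the Weight Lemma for $H_1$ on $Y'$, with $w_u=d_u/k$, the same probability is at most $j\,\E\sum_{u\in Y'}w_u=j/k$. So $k\le6j(2j)^j$.
\end{proof}

\section{Containers for random-sets}\label{sec:containers}
In this section $k\ge2$ is an integer with $\scdim(H)<k$. Our aim is to attach a short list of sets to every subject, so that each trace is nearly covered by $k$ sets taken from the lists of its own members. The first step is a sparse graph that is dense inside all traces of a given size.

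\begin{lemma}[Graph Lemma]\label{lem:graph}
For all integers $t\ge2$ and $1\le s\le t$ there is a graph $G$ on $V$ such that:
\begin{enumerate}
\item[(i)] every $V'\subseteq V$ spans at most $3kt(t/s)^k\,|V'|$ edges;
\item[(ii)] every trace of size at most $t$ contains fewer than $s^k$ independent sets of size $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{witness} is a pair $(h,\Gamma)$, where $h$ is a trace on $V$ with $|h|\le t$, and $\Gamma$ is a graph on $h$ with at least $s^k$ cliques of size $k$. Take a variable $x_{uv}\ge0$ for every ordered pair of distinct subjects, and minimize $\Delta$ subject to:
\[
\sum_vx_{uv}\le\Delta\quad\text{for all }u,\qquad\quad
\sum_{(u,v):\,uv\in\Gamma}x_{uv}\ge t^2\quad\text{for all witnesses }(h,\Gamma).
\]
This linear program is feasible, since every such $\Gamma$ has an edge. By duality there are weights $y_{h,\Gamma}\ge0$ and $w_u\ge0$ such that the optimum is $\Delta=t^2\sum y_{h,\Gamma}$, and
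\[
\sum_uw_u=1,\qquad\quad\sum_{(h,\Gamma):\,uv\in\Gamma}y_{h,\Gamma}\le w_u\quad\text{for all distinct }u,v.
\]

Put each subject of $V$ in $Y$ independently with probability $1/t$. Say that a witness \emph{survives} if $h\cap Y$ is a $k$-clique of $\Gamma$. This happens w.p.\ $s^kt^{-k}(1-1/t)^{t-1}\ge(s/t)^k/3$. Move the weight of each surviving witness to the trace $h\cap Y$. Every pair in this trace is an edge of $\Gamma$, so the Weight Lemma applies, and the surviving weight is at most $k\sum_{u\in Y}w_u$. Taking expectations gives
\[
\frac{(s/t)^k}{3}\cdot\frac{\Delta}{t^2}\le\frac kt,\qquad\text{that is,}\qquad\Delta\le3kt(t/s)^k.
\]

Take an optimal $x$, and join $u$ and $v$ in $G$ if $x_{uv}\ge1$ or $x_{vu}\ge1$. Each $u$ has at most $\Delta$ subjects $v$ with $x_{uv}\ge1$, which gives (i). If (ii) failed for $h$, then the complement of $G$ on $h$ would give a witness whose variables are all smaller than 1. Their sum would be smaller than $t^2$, a contradiction.
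\end{proof}

Given an order on $V$, let $V_{\le v}$ consist of $v$ and the subjects before it, and let $V_{<v}=V_{\le v}\setminus\{v\}$. Let $N(v)$ consist of $v$ and its earlier neighbors in $G$.

\begin{lemma}\label{lem:neighborhoods}
Let $G$ be as in the Graph Lemma, and order $V$ arbitrarily. Let $A$ be a subset of a trace of size at most $t$. Then there are at most $k-1$ subjects $v\in A$ whose sets $N(v)$ cover all but at most $k(s-1)$ subjects of $A$.
\end{lemma}
\begin{proof}
Repeat the following step as long as at least $s$ subjects of $A$ remain. Choose $v$ among the last $s$ remaining subjects, and remove these $s$ subjects together with $N(v)$. The chosen subjects are decreasing in the order and pairwise non-adjacent. If every sequence of choices lasted at least $k$ steps, we would obtain $s^k$ different independent sets of size $k$. So some sequence stops after at most $k-1$ steps. Each of its steps removes at most $s-1$ uncovered subjects, and at most $s-1$ subjects remain at the end.
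\end{proof}

The sets $N(v)$ come from a linear program and may be very complicated. We now replace them by traces, and treat all sizes and accuracies with a single order. Fix a power of two $t_0\ge2$ and put $t_i=2^it_0$. A \emph{level} is a pair of integers $(i,j)$ with $i\ge0$ and $0\le j\le\log_2t_i$. Put $\omega_{ij}=4(i+1)^22^j$, so that $\sum_{i,j}1/\omega_{ij}<1$.

\begin{lemma}[Container Lemma]\label{lem:containers}
There is a constant $c=c(k)$ for which the following holds. There is an order on $V$ and, for every subject $v$ and level $(i,j)$, a list $L_{ij}(v)$ of at most $\omega_{ij}^{\,c}$ traces of size at most $t_i$, with this property. If $A$ is a subset of a trace of size at most $t_i$, then all but fewer than $t_i/2^{j+1}$ subjects of $A$ are covered by at most $k$ \textbf{containers} of the form
\[
g\cap V_{\le v},\qquad\text{where } v\in A\text{ and }g\in L_{ij}(v).
\]
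\end{lemma}
\begin{proof}
Let $G_{ij}$ be given by the Graph Lemma for $t=t_i$ and $s=s_{ij}:=\lceil t_i/(4k2^j)\rceil$. Its induced subgraphs have average degree at most $b_{ij}:=6kt_i(4k2^j)^k$.

In a non-empty $V'\subseteq V$, the fraction of subjects with more than $\omega_{ij}b_{ij}$ neighbors in $G_{ij}[V']$ is at most $1/\omega_{ij}$. So some subject of $V'$ respects these bounds for all levels at once. Starting from $V'=V$, put such a subject last and order the others recursively. In the resulting order, the sets $N_{ij}(v)$ of the graph $G_{ij}$ have size at most $n_{ij}:=1+\omega_{ij}b_{ij}$.

By Example \ref{exm:vc}, the traces of size at most $t_i$ form a family of VC dimension less than $k^2$. Apply Lemma \ref{lem:packing} to this family with $J=N_{ij}(v)$ and $\sigma=s_{ij}/2$, and let $L_{ij}(v)$ be the resulting subfamily. It has at most $(4n_{ij}/s_{ij})^{D_0}$ members. Since $t_i/s_{ij}\le4k2^j\le k\omega_{ij}$, this is at most $\omega_{ij}^{\,c}$ for a suitable $c(k)$.

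Now let $A\subseteq h$, where $h$ is a trace with $|h|\le t_i$. For each subject $v$ supplied by Lemma \ref{lem:neighborhoods}, choose $g\in L_{ij}(v)$ that approximates $h$ on $N_{ij}(v)$. Then $g\cap V_{\le v}$ misses at most $\lfloor s_{ij}/2\rfloor\le s_{ij}-1$ subjects of $A\cap N_{ij}(v)$. In total, at most $2k(s_{ij}-1)<t_i/2^{j+1}$ subjects of $A$ are uncovered.
\end{proof}

The length of the lists is polynomial in $i$, although the traces have size up to $2^it_0$. This is the source of the iterated logarithm below.

\section{The Screened Sampling Theorem}

\begin{theorem}[Screened Sampling Theorem]\label{thm:main}
Suppose that $\scdim(H)$ is finite. There is a constant $C\geq 1$, depending only on $\scdim(H)$, such that for every finite $V\subseteq O$, every $p\in(0,1)$, every $\eps\in(0,1/2]$ and every $\tmin\ge1$, some screening rule on $V$ has the following properties.
\begin{enumerate}
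\item[(a)] Each subject is excluded with probability at most $\eps$.
\item[(b)] For every outcome of the coloring, every real $t\ge\tmin$ and every $T\in H\cap V$ with $|T|\le t$:
\begin{equation}\label{eq:main}
|z(T)|\le C\sqrt{t\,\Big(\ln\frac1\eps+\ln\ln\frac{et}{\tmin}\Big)}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=\max(2,\scdim(H)+1)$, and let $t_0$ be the smallest power of two that is at least $\max(2,\tmin)$. Take the order and the lists of the Container Lemma. Below, $C_1$ and $C_2$ depend only on $k$.

\emph{Pieces.} Fix a subject $v$, a level $(i,j)$ and a set $g\in L_{ij}(v)$. A \emph{piece} for $(v,i,j,g)$ is a set of the form
\[
(g\cap V_{<v}\cap h_0)\setminus\bigcup_{l=1}^{k(j+1)}(h_l\cap Q_l),
\]
where $h_0,h_1,\ldots\in H$ and the $Q_l$ are initial segments of the order, possibly empty. Inside the fixed set $g\cap V_{<v}$, a piece is a fixed Boolean combination of $M=2k(j+1)+1$ sets. Each of them ranges over a family of VC dimension less than $k^2$. Approximate each on $g$ within $\sigma/M$ by Lemma \ref{lem:packing}. This gives a cover of the pieces with accuracy $\sigma$ and size at most $(2t_iM/\sigma)^{D_0M}\le(2t_i/\sigma)^{D_0M^2}$. So the pieces form a deterministic $(t_i,D)$-coverable family, with $D=D(j):=D_0M^2$.

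\emph{The rule.} Put
\[
x_{ij}=\ln\frac{\omega_{ij}^{\,c+1}}{\eps},\qquad\quad
\theta_{ij}=20\sqrt{\frac{t_i}{2^j}\Big(D(j)\ln 2^{j+1}+x_{ij}\Big)}.
\]
Visit the subjects in order. Exclude $v$ if and only if, for some level $(i,j)$ and some $g\in L_{ij}(v)$, there is a piece $P$ for $(v,i,j,g)$ that has at most $t_i/2^j$ admitted subjects and $|z(P)|>\theta_{ij}$. All these pieces lie in $V_{<v}$, so this is a screening rule.

\emph{Proof of (a).} Apply the Chaining Lemma to this rule, with $s=t_i/2^j$. A given triple $(i,j,g)$ causes the exclusion of $v$ with probability at most $e^{-x_{ij}}$. So $v$ is excluded with probability at most $\sum_{i,j}\omega_{ij}^{\,c}e^{-x_{ij}}=\eps\sum_{i,j}1/\omega_{ij}\le\eps$.

\emph{Proof of (b).} Fix the outcome, and let $i$ be the least index with $t_i\ge t$. Let $A_0$ be the set of admitted members of $T$. For $j=0,1,\dots,\log_2t_i$, apply the Container Lemma to $A_j$ at level $(i,j)$, and let $A_{j+1}$ be the part of $A_j$ left uncovered. Then $|A_j|\le t_i/2^j$ for every $j$, and after the last stage nothing is left.

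List the containers in the order in which they were found, and assign each subject of $A_0$ to the first container that includes it. Consider a container $g\cap V_{\le v}$ of stage $j$. Let $P$ be $g\cap V_{<v}\cap T$ minus all earlier containers. There are fewer than $k(j+1)$ earlier containers, so $P$ is a piece for $(v,i,j,g)$. Its admitted members are exactly the subjects other than $v$ that are assigned to this container. They belong to $A_j$, so there are at most $t_i/2^j$ of them.

The subject $v$ belongs to $A_j$, so \emph{it was admitted}. Therefore $|z(P)|\le\theta_{ij}$. Excluded subjects contribute nothing to $z(T)$, and $v$ contributes at most $1\le\theta_{ij}$ in absolute value. Since $\theta_{ij}^2\le C_1t_i2^{-j}(j+1)^3\ln\frac{i+2}{\eps}$, we get
\[
|z(T)|\le2k\sum_j\theta_{ij}\le C_2\sqrt{t_i\ln\frac{i+2}{\eps}}.
\]
Now \eqref{eq:main} follows from $t_i\le2t$, $\ i+2\le3\ln(et/\tmin)$ and $\eps\le1/2$.
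\end{proof}

Nothing in the theorem depends on $|V|$, so it has a version for infinite populations.

\begin{corollary}
Let $O$ be countable and let $\scdim(H)$ be finite. There is a random set of excluded subjects, jointly distributed with the independent coloring of $O$, such that each subject is excluded with probability at most $\eps$, independently of its own color, and almost surely \eqref{eq:main} holds for all finite $T\in H$ and all $t\ge\max(|T|,\tmin)$.
\end{corollary}
\begin{proof}
Apply the theorem to finite sets that increase to $O$, admitting everybody outside them. The joint laws live on the compact space $\{0,1\}^O\times\{0,1\}^O$, so a subsequence converges weakly. Each requirement involves finitely many coordinates and passes to the limit. There are only countably many finite sets $T$.
\end{proof}

The next example shows that both terms in \eqref{eq:main} are needed.

\begin{example}\label{exm:tight}
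Let $p=1/2$. First, take a single set of $t=\lfloor\frac12\log_2(1/\eps)\rfloor$ subjects. It is all red and all admitted w.p.\ $2^{-t}-\eps t>0$. Its imbalance is then $t/2$, which has order $\sqrt{t\ln(1/\eps)}$.

Second, take the intervals of $V=\{1,\dots,2n\}$, and any screening rule that excludes each subject with probability at most $1/20$. Let $X$ be the excluded set, let $\zeta_v=\pm1/2$ encode the colors of all subjects, and put $\psi(t)=\sqrt{(t\ln\ln t)/2}$. Choose $u\in\{1,\dots,n\}$ uniformly, and let $T_t=\{u,\dots,u+t-1\}$ for $t\le n$. Let $m$ be large, and let $n$ be large in terms of $m$.
\begin{itemize}
\item W.p.\ $0.6$, $|X\cap T_t|\le t/4$ for all $t$. Indeed, a greedy scan from the left covers the starting points that violate this by disjoint intervals in which $X$ has density above $1/4$. So there are at most $4|X|$ such points, and $\E[4|X|]\le0.4n$.
\item W.p.\ $0.9$, for all $t\ge m$ and $\ell\le t/4$, the sum of $\zeta$ over the first $\ell$ excluded subjects from $u$ onwards is at most $0.6\,\psi(t)$. Indeed, given $X$ their colors are independent and fair, so the upper half of the law of the iterated logarithm applies.
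\item W.p.\ $0.9$, $\sum_{v\in T_t}\zeta_v\ge0.9\,\psi(t)$ for some $t\in[m,n]$, by the lower half of that law.
\end{itemize}
So w.p.\ $0.4$, some interval of $t\ge m$ subjects has imbalance at least $0.2\sqrt{t\ln\ln t}$. \qed
\end{example}

Repeated halving now gives the poll promised in the introduction.

\begin{corollary}[Polling]\label{cor:poll}
Let $\scdim(H)$ be finite, let $|V|=n$ and let $q,\gamma\in(0,1]$. Put $K=400C^2$. There are random weights $w(u)\ge0$ with $\E w(u)=1$ and $\Pr[w(u)>0]\le 4K/(\gamma^2qn)$, such that with certainty, for all $T\in H\cap V$:
\[
\Big|\sum_{u\in T}w(u)-|T|\Big|\le\gamma\cdot\max(|T|,qn).
\]
In particular, the expected number of polled subjects is at most $4K/(\gamma^2q)$.
\end{corollary}
\begin{proof}
If $\gamma^2qn<K$, take $w\equiv1$. Otherwise let $L$ be the largest integer with $2^L\le\gamma^2qn/K$. Start with $V_0=V$ and all weights equal to 1. In round $i=0,\dots,L-1$ the subjects of $V_i$ have weight $2^i$. Apply Theorem \ref{thm:main} to $V_i$, with fresh colors, $p=1/2$, $\eps=4^{i-L}$ and $\tmin=2qn/2^i$. Excluded subjects keep their weight for good. Admitted red subjects double their weight and form $V_{i+1}$. The other admitted subjects get weight 0.

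Each round preserves expected weights. Since $\Pr[u\in V_i]\le2^{-i}$,
\[
\Pr[w(u)>0]\le2^{-L}+\sum_{i<L}2^{-i}4^{i-L}\le2^{1-L}\le\frac{4K}{\gamma^2qn}.
\]
Fix $T$, and put $\tau=\max(|T|,qn)$ and $\rho=\tau/(qn)\ge1$. Suppose that $T$ has weight at most $2\tau$ before round $i=L-j$. Then $|T\cap V_i|\le2\tau/2^i$. Also $\ln4^j+\ln\ln(e\rho)\le2j\rho$. So this round changes the weight of $T$ by at most
\[
2^{i+1}\,C\sqrt{\frac{2\tau}{2^i}\cdot2j\rho}\;=\;4C\tau\sqrt{\frac{j2^i}{qn}}\;\le\;\frac{\gamma\tau}{5}\sqrt{j2^{-j}}.
\]
As $\sum_{j\ge1}\sqrt{j2^{-j}}<5$, induction shows that the weight stays at most $2\tau$ and that the total change is at most $\gamma\tau$.
\end{proof}

\section{Families of infinite scatter dimension}
The converse applies to procedures that are far more powerful than screening rules.

\begin{theorem}\label{thm:converse}
Suppose that $\scdim(H)=\infty$. For every integer $m\ge1$ and every $\delta>0$ there is a finite $Y\subseteq O$ with the following property. Take any joint distribution of a coloring of $Y$ and a set of admitted subjects, in which each subject is admitted w.p.\ $\alpha$. Then w.p.\ $\alpha-\delta$, some $T\in H\cap Y$ has at least $m$ subjects, all admitted and all of one color. Such a set has imbalance at least $\min(p,1-p)\,|T|$.
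\end{theorem}

We will choose $Y$ at random. Let $S$ be a random subset of a finite set $V$, and define
\[
d_u=\Pr[u\in S],\qquad c_{uv}=\Pr[u,v\in S],\qquad \kappa_u=\Big(\sum_{v\ne u}c_{uv}^2\Big)^{1/2}.
\]
For $Y\subseteq V$, call $I\subseteq Y$ \emph{$m$-free} if no value $h$ of $S$ has both $h\cap Y\subseteq I$ and $|h\cap Y|\ge m$. Let $\varphi(Y)$ be the largest value of $\sum_{u\in I}d_u$ over the $m$-free sets $I\subseteq Y$.

\begin{lemma}[Free-set Lemma]\label{lem:free}
For every integer $r\geq 1$ there is a constant $B(r)$ such that, if always $|S|\le r$ and $Y$ is a uniformly random subset of $V$, then
\[
\E\,\varphi(Y)\le m+B(r)\sum_{u\in V}\kappa_u.
\]
\end{lemma}
\begin{proof}
Since $\sum_ud_u\le r$, we may assume that $m\le r$. Number the subjects $1,\dots,n$ so that $d_1\ge\dots\ge d_n$. Let $y_h=\Pr[S=h]$, and let $h(1)<h(2)<\cdots$ be the members of $h$. Put $\xi_v=1$ if $v\in Y$ and $\xi_v=-1$ otherwise.

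For arbitrary sets $I,U_1,\dots,U_{j-1}\subseteq V$, let $G_j(h)=1$ if $|h|\ge j$ and $h(l)\in U_l$ for all $l<j$, and let $G_j(h)=0$ otherwise. Define
\begin{align*}
\bar f_j(v)&=\sum_{h:\,h(j)=v}y_hG_j(h)\,\big(|h\cap I|-m+1\big),\\
f_j(v)&=\sum_{h:\,h(j)=v}y_hG_j(h)\,\big(|(h\cap I)\setminus\{v\}|-m+1\big).
\end{align*}
These two functions agree outside $I$.

\emph{Step 1: reduction to a Rademacher average.} Fix $Y$ and an $m$-free set $I$ that attains $\varphi(Y)$. Put $Z=Y\setminus I$, and define successively $U_j=\{v\notin Z\mid\bar f_j(v)>0\}$. Let $\Psi_j=\sum_v\bar f_j(v)$. Then $\Psi_1\ge\varphi(Y)-m+1$ and $\Psi_{r+1}=0$.

The sum $\sum_{v\notin Z}\bar f_j(v)^+$ consists of the terms of $\Psi_{j+1}$, together with terms of sets $h$ that have exactly $j$ members and avoid $Z$. The latter terms are at most 0, because $I$ is $m$-free. So $\sum_{v\notin Z}\bar f_j(v)^+\le\Psi_{j+1}$, and
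\begin{align*}
\Psi_j&\le\Psi_{j+1}+\sum_{v\in Y}f_j(v)^+\\
&=\Psi_{j+1}+\sum_{v\notin Y}\bar f_j(v)^++\sum_v\xi_vf_j(v)^+
\;\le\;2\Psi_{j+1}+\sum_v\xi_vf_j(v)^+.
\end{align*}
Bound the last sum by its maximum over all $I,U_1,\dots,U_{j-1}\subseteq V$. The contraction lemma \cite[Lemma 26.9]{SSBD} says that applying a 1-Lipschitz function to every coordinate of a set of vectors does not increase its Rademacher average. We apply it to $x\mapsto x^+$ and obtain
\begin{equation}\label{eq:rad}
\E\,\varphi(Y)\le m-1+\sum_{j=1}^r2^{j-1}R_j,\qquad R_j:=\E\max_{I,U_1,\dots,U_{j-1}}\sum_v\xi_vf_j(v).
\end{equation}

\emph{Step 2: revealing a sample of the maximizer.} Fix $j$. From now on $I,U_1,\dots,U_{j-1}$ attain the maximum in $R_j$, and are functions of $\xi$. Put each subject in $W$ with probability $\rho\in(0,1)$, independently of everything else, and let
\[
\hat G(h)=\rho^{-(j-1)}\,G_j(h)\cdot\mathbf 1[h(1),\dots,h(j-1)\in W].
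\]
Since $\E[\hat G(h)\mid\xi]=G_j(h)$, we have
\begin{equation}\label{eq:sampled}
R_j=\E\sum_v\xi_v\sum_{h:\,h(j)=v}y_h\hat G(h)\big(|(h\cap I)\setminus\{v\}|-m+1\big).
\end{equation}
Let $M_v$ be the tuple of the sets $U_l\cap W\cap\{1,\dots,v\}$ for $l<j$. Let $\mathcal F_v$ be generated by $W$, $M_{v-1}$ and $\xi_1,\dots,\xi_{v-1}$, and put $b_v=\E[\xi_v\mid\mathcal F_v]$. The variables $\xi_v-b_v$ are martingale differences with conditional variance at most 1. If $h(j)=v$, then $\hat G(h)$ is $\mathcal F_v$-measurable. We split \eqref{eq:sampled} according to $\xi_v=(\xi_v-b_v)+b_v$.

\emph{Step 3: the martingale part.} The constant $-m+1$ contributes zero in expectation. Whatever $I$ is, the remainder is at most
\[
\sum_u\E\,\Big|\sum_{v\ne u}(\xi_v-b_v)\sum_{h\ni u:\,h(j)=v}y_h\hat G(h)\Big|.
\]
The innermost sum is $\mathcal F_v$-measurable and lies in $[0,\rho^{-r}c_{uv}]$. Martingale differences are orthogonal, so this part is at most $\rho^{-r}\sum_u\kappa_u$.

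\emph{Step 4: the bias part.} This part is at most $r\sum_v\E[\,|b_v|\Lambda_v]$, where
\[
\Lambda_v=\rho^{-(j-1)}\sum_{h:\,h(j)=v}y_h\mathbf 1[h(1),\dots,h(j-1)\in W].
\]
We have $\E\Lambda_v\le d_v$. Two terms of $\Lambda_v$ are independent unless their sets share a subject other than $v$, so $\operatorname{Var}\Lambda_v\le\rho^{-2r}\kappa_v^2$. As $|b_v|\le1$, this gives $\E[\,|b_v|\Lambda_v]\le d_v\E|b_v|+\rho^{-r}\kappa_v$.

It remains to show that the biases are small on average. Write $\ent$ for Shannon entropy with natural logarithms. By Pinsker's inequality, $\ent(\xi_v\mid\mathcal F_v)\le\ln2-\E b_v^2/2$. On the other hand, for every $\ell\le n$,
\[
\sum_{v\le\ell}\ent(\xi_v\mid\mathcal F_v)\ge\ent(\xi_1,\dots,\xi_\ell\mid W,M_\ell)\ge\ell\ln2-\ent(M_\ell\mid W)\ge\ell\ln2-r\rho\ell,
\]
because $M_\ell$ is described by fewer than $r$ bits for each member of $W\cap\{1,\dots,\ell\}$. By Cauchy--Schwarz, $\sum_{v\le\ell}\E|b_v|\le\ell\sqrt{2r\rho}$ for every $\ell$. The $d_v$ are non-increasing, so summation by parts gives $\sum_vd_v\E|b_v|\le\sqrt{2r\rho}\sum_vd_v\le r\sqrt{2r\rho}$.

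Altogether, $R_j\le r^2\sqrt{2r\rho}+(r+1)\rho^{-r}\sum_u\kappa_u$. Choose $\rho=\rho(r)$ such that $2^rr^2\sqrt{2r\rho}\le1$. Then \eqref{eq:rad} proves the lemma with $B(r)=2^r(r+1)\rho^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Suppose that for every finite $Y$, some distribution and some $\alpha$ violate the conclusion. Define a random set $I\subseteq Y$ as follows. If there is a wholly admitted one-colored trace of size at least $m$, let $I=\emptyset$. Otherwise pick one of the two colors by a fair coin, and let $I$ be the admitted subjects of that color. Then
\begin{equation}\label{eq:free}
I\text{ contains no trace on $Y$ of size at least }m,\quad\text{and}\quad\Pr[u\in I]\ge\delta/2\ \text{ for all }u\in Y.
\end{equation}

Fix an integer $\lambda>1+4(m+1)/\delta$ and put $r=\lambda^2$. Take a $k$-scattered set $S^*$ on $Y^*$, with marginals $d^*_u$, where $k\ge\lambda$ is so large that $B(r)\lambda\sqrt{r/k}\le1$. Put each subject of $Y^*$ in $V$ independently with probability $\lambda/k$. Given $V$, let $S=S^*\cap V$ if this set has at most $r$ members, and let $S=\emptyset$ otherwise. With $N=|S^*\cap V|$,
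\[
\E\sum_{u\in V}d_u=\E|S|\ge\E N-\frac{\E[N(N-1)]}{r}\ge\lambda-1.
\]
Moreover $c_{uv}\le d_u^*/k$ and $\sum_{v\ne u}c_{uv}\le rd_u^*$. So $\kappa_u\le d_u^*\sqrt{r/k}$, and $\E\sum_{u\in V}\kappa_u\le\lambda\sqrt{r/k}$.

Let $Y$ be a uniformly random subset of $V$. By the Free-set Lemma, $\E\varphi(Y)\le m+1$. By \eqref{eq:free}, $\varphi(Y)\ge\frac\delta2\sum_{u\in Y}d_u$ for every $Y$. Hence $\E\varphi(Y)\ge\frac\delta4(\lambda-1)>m+1$, a contradiction.
\end{proof}

Corollary \ref{cor:poll} therefore has a converse too. Suppose that its conclusion holds with some constant $K$. Take an integer $m\ge32K$, $\gamma=1/2$ and $q=m/n$ (sub-populations with $n<m$ have no large traces). Admit the subjects of weight 0. Each is admitted w.p.\ $1/2$, and no trace of size at least $m$ is wholly admitted. So $\scdim(H)$ is finite.

\section{Related Work}

\subsection{UI Dimension and VC Dimension}
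Our starting point is the Random-set Sampling Lemma of \cite{SH}. It gives imbalance $O(\sqrt{t\ln t})$ for sets of size $t\ge\tmin$, with failure probability $O(1/\tmin)$. Taking $\eps=1/\tmin$ in Theorem \ref{thm:main} gives the same bound, with a probability of excluding each subject in place of a probability of global failure.

Finite UI dimension implies finite scatter dimension (Lemma \ref{lem:ui}), which implies finite VC dimension (Example \ref{exm:vc}). Intervals and lines show that neither implication can be reversed.

\subsection{Quasi-Uniform Sampling and Hitting Sets}
The closest technique is the quasi-uniform sampling of Varadarajan \cite{Var} and of Chan, Grant, K\"onemann and Sharpe \cite{CGKS}. They order the elements by degeneracy and make each element responsible for a few sets among its predecessors, and we borrow this idea. They assume that there are few small traces (low \emph{shallow-cell complexity}). Their conclusion is one-sided: every set keeps enough elements. Recently, P\'alv\"olgyi \cite{Pal} studied the integrality gap of weighted hitting sets under a hereditary two-colorability assumption, which is again a one-sided question. Our bound is two-sided and has the iterated-logarithm rate, and our assumption is necessary as well as sufficient. It allows many small traces, as for unions of two intervals.

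The sampling at rate $1/t$ in the Graph Lemma follows Clarkson and Shor \cite{CS}. The Free-set Lemma is in the spirit of a result of Dvo\v r\'ak, Ossona de Mendez and Wu \cite{DOW}. They bound the degree-weighted independent sets of a graph obtained by choosing a pair independently from every set. In our setting only the subjects are sampled, so the traces are dependent. Revealing a small random sample in order to compare entropies is an idea that Katz and Trevisan \cite{KT} used for locally decodable codes.

\subsection{Discrepancy and Relative Approximations}
Har-Peled and Sharir \cite{HS} and Ezra \cite{Ezra16} construct colorings of an entire population of $n$ subjects whose imbalance is sensitive to the size of the set. For half-planes the bound of \cite{HS} is $O(t^{1/4}\ln n)$. Designed colorings can thus beat $\sqrt t$, but these bounds grow with $n$. In general this cannot be avoided without exclusions. Pach, Tardos and T\'oth \cite{PTT} construct, for every $m$, a planar point set in which every two-coloring has a one-colored disk with $m$ points. See \cite{survey} for a survey of such questions.

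The polls of Corollary \ref{cor:poll} are known as \emph{relative approximations} \cite{LLS,HS}. For families with linear shallow-cell complexity, Ezra \cite{Ezra13} improved the general bound to $O\big((\ln\ln(1/q)+\ln(1/\gamma))/(\gamma^2q)\big)$. Corollary \ref{cor:poll} removes both logarithms for weighted samples, in every family of finite scatter dimension. We do not claim that its dependence on $\gamma$ is optimal, since discrepancy methods give a smaller power of $1/\gamma$ at the price of a logarithm in $1/q$ \cite{HS}.

\begin{thebibliography}{99}
\bibitem{CGKS} T.~M. Chan, E. Grant, J. K\"onemann and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. \emph{SODA}, 2012.
\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{survey} G. Dam\'asdi, B. Keszegh, J. Pach, D. P\'alv\"olgyi and G. T\'oth. Coloring geometric hypergraphs: a survey. arXiv:2512.09509, 2025.
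\bibitem{Dudley} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem{DOW} Z. Dvo\v r\'ak, P. Ossona de Mendez and H. Wu. 1-subdivisions, the fractional chromatic number and the Hall ratio. \emph{Combinatorica} 40, 2020.
\bibitem{Ezra13} E. Ezra. Small-size relative $(p,\eps)$-approximations for well-behaved range spaces. \emph{SoCG}, 2013.
\bibitem{Ezra16} E. Ezra. A size-sensitive discrepancy bound for set systems of bounded primal shatter dimension. \emph{SIAM J. Comput.} 45, 2016.
\bibitem{HS} S. Har-Peled and M. Sharir. Relative $(p,\eps)$-approximations in geometry. \emph{Discrete Comput. Geom.} 45, 2011.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{KT} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 2000.
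\bibitem{LLS} Y. Li, P.~M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.} 62, 2001.
\bibitem{PTT} J. Pach, G. Tardos and G. T\'oth. Indecomposable coverings. \emph{Canad. Math. Bull.} 52, 2009.
\bibitem{Pal} D. P\'alv\"olgyi. Note on polychromatic coloring of hereditary hypergraph families III. arXiv:2611.28664, 2026.
\bibitem{SH} E. Segal-Halevi and A. Hassidim. Concentration inequalities for random sets. arXiv:1612.08580, 2016.
\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
\bibitem{Var} K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. \emph{STOC}, 2010.
\end{thebibliography}

\end{document}
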